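# Sure screening under Bregman divergence: a short proof by two crossing lines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Guo and Chai [13] base the sure screening property of componentwise minimum Bregman divergence (BD) estimation on an exponential bound for the marginal slopes. We give a short, self-contained proof of that bound and of its screening consequences. The population regression line is rotated once in each direction, and the signs of four sums of independent variables then confine the fitted slope between the slopes of the two rotated lines. No empirical process, empirical Hessian or truncation of the observations is needed. The argument also shows that the estimator exists with the stated probability, and it removes the lower growth condition on the deviation level. The bound is proved for every bounded sequence of deviation levels. This is its exact range of validity: the printed statement also admits unbounded sequences, and we show that it fails for each of them.

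**MSC 2010 subject classifications:** Primary 62F12; secondary 62J12, 60E15.

**Keywords and phrases:** Bregman divergence, monotone score, NP-dimensionality, sure screening.

## 1. Introduction

Regression problems in genomics, imaging and finance often have far more covariates than observations. When the number $p_n$ of covariates is restricted only by $\log(p_n)=O(n^a)$, a common first step is to regress the response on one covariate at a time and discard those with small slopes. This step is justified if each estimated slope is close to its population value outside an event of exponentially small probability.

[3] established such a sure screening property for linear models. [4] carried it over to generalized linear models by empirical process methods. [13] replaced the likelihood by a Bregman divergence, so that no parametric model for the response is needed. Their main result, Theorem 3 together with Corollary 1, is derived from an inequality in [4]. [6] later studied spline-based screening for a wider family of convex losses.

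General tools for convex M-estimation also apply to this problem. [11] obtained exponential bounds for a fixed deviation. [7] bounded the estimation error through the uniform error of the criterion on a ball. [9] used a fixed point theorem to bound it through the empirical score and Hessian, with marginal screening among the applications.

For a scalar parameter, much less is needed. The score is monotone, so the estimator lies between two fixed points as soon as the score is negative at the first and positive at the second. This device is familiar from [8], and [5] used it to obtain finite-sample exponential bounds. It does not apply directly to screening, because the intercept is estimated along with the slope.

In this paper we show that the intercept only doubles the number of signs to be checked. Describe a line by its values at the two ends of the covariate range. In these coordinates each partial derivative of the empirical loss is monotone in the *other* coordinate. Signs at two opposite corners of a rectangle therefore extend to its whole boundary, and they force the minimizer inside. The probabilistic part of the proof is then a single Chernoff bound.

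Section 2 fixes the setting. Section 3 states the results and compares the argument with earlier ones. The Appendix contains the conditions and all proofs.

## 2. Regression model and Bregman divergence

### 2.1. The framework

Let $(\boldsymbol X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol X,Y)$, where $\boldsymbol X=(X_1,\dots,X_{p_n})^T$. As in Section 3.2 of [13], the covariates are standardized:
$$E(X_j)=0,\qquad E(X_j^2)=1.$$
Write $\mathcal M_n$ for the set of indices of the covariates on which $E(Y\mid\boldsymbol X)$ depends. Put $s_n=|\mathcal M_n|$ and $\Sigma=\operatorname{var}(\boldsymbol X)$.

### 2.2. Bregman divergence

A concave function $q$ generates the divergence ([1])
$$Q(\nu,\mu)=-q(\nu)+q(\mu)+(\nu-\mu)q'(\mu).$$
Examples include the quadratic, deviance, quasi-likelihood and exponential losses ([14]). As in [13], we take $q$ to be twice differentiable. For a link function $F$, let $\mathrm q_k(y;\theta)=(\partial^k/\partial\theta^k)Q\{y,F^{-1}(\theta)\}$. Differentiation gives
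$$\mathrm q_1(y;\theta)=w(\theta)\{F^{-1}(\theta)-y\},\qquad w(\theta)=-\frac{q''\{F^{-1}(\theta)\}}{F'\{F^{-1}(\theta)\}}.\tag{2.1}$$

## 3. Screening via componentwise minimum-BD estimation

The componentwise regression estimators are
$$(\widehat\alpha_j^{\rm CR},\widehat\beta_j^{\rm CR})=\arg\min_{(\alpha,\beta)\in\mathbb R^2}\sum_{i=1}^nQ\{Y_i,F^{-1}(\alpha+X_{ij}\beta)\},\tag{3.1}$$
and a threshold $\gamma_n>0$ selects the set
$$\widehat{\mathcal M}_{\gamma_n}=\{j:|\widehat\beta_j^{\rm CR}|\ge\gamma_n\}.$$
For some samples, such as separated binary data, (3.1) has no unique solution. Our bounds hold whatever value is given to $\widehat\beta_j^{\rm CR}$ on those samples.

Two things must be shown:

(I) the population slopes reflect the covariances between $Y$ and the $X_j$;

(II) the estimated slopes are uniformly close to the population slopes.

The same rotated lines will serve for both.

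### 3.1. Population version of the estimator

Define
$$(\alpha_j^{\rm CR},\beta_j^{\rm CR})=\arg\min_{(\alpha,\beta)\in\mathbb R^2}E[Q\{Y,F^{-1}(\alpha+X_j\beta)\}].\tag{3.2}$$
Constants below may depend on $Q$, $F$, the constants in the conditions and the marginal law of $Y$. They do not otherwise depend on $n$, $j$ or $p_n$. Remark 1 in the Appendix treats a response whose law changes with $n$.

**Theorem 1.** *Under Conditions A1–A5 in the Appendix, there are positive constants $c_1$ and $c_1'$ such that, for all $j$,*
$$c_1|\operatorname{cov}(Y,X_j)|\le|\beta_j^{\rm CR}|\le c_1'|\operatorname{cov}(Y,X_j)|.$$

This settles (I). In the present setting it gives the conclusions of Theorems 1 and 2 of [13].

### 3.2. Sure screening property

The main theorem settles (II). Its second part is the bound in Theorem 3 of [13], without the hypothesis $\mathcal A_n\sqrt n/\log(n)\to\infty$.

**Theorem 2.** *Suppose that Conditions A1–A5 hold.*

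(i) *For each $T>0$ there is a constant $c>0$ with the following property. For all $n\ge1$, all $j$ and all $0<t\le T$, with probability at least $1-4\exp(-cnt^2)$ the minimizer in (3.1) exists, is unique, and satisfies*
$$|\widehat\beta_j^{\rm CR}-\beta_j^{\rm CR}|<t.$$

(ii) *For each bounded positive sequence $\mathcal A_n$ there is a constant $c_2>0$ such that, for all $n\ge1$,*
$$\mathrm P\Big(\max_{1\le j\le p_n}|\widehat\beta_j^{\rm CR}-\beta_j^{\rm CR}|\ge\mathcal A_n\Big)\le p_n\{\exp(-c_2\mathcal A_n^2n)+nm_0\exp(-m_1\mathcal A_n^2n)\},\tag{3.3}$$
*with $m_0$ and $m_1$ taken from Condition A2.*

**Corollary 1.** *Suppose that Conditions A1–A5 hold. Let $\mathcal A_n$ be positive and bounded, put $\gamma_n=c_1\mathcal A_n/2$, and write*
$$\varepsilon_n=\exp(-c_2c_1^2\mathcal A_n^2n/4)+nm_0\exp(-m_1c_1^2\mathcal A_n^2n/4).$$
*For a suitable $c_2>0$ and all $n$, the following hold.*

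(i) (*Sure screening*) *If $|\operatorname{cov}(Y,X_j)|\ge\mathcal A_n$ for all $j\in\mathcal M_n$, then*
$$\mathrm P(\mathcal M_n\subseteq\widehat{\mathcal M}_{\gamma_n})\ge1-s_n\varepsilon_n.$$

(ii) *If $|\operatorname{cov}(Y,X_j)|\le\mathcal B_n=o(\mathcal A_n)$ for all $j\notin\mathcal M_n$, then*
$$\mathrm P(\widehat{\mathcal M}_{\gamma_n}\subseteq\mathcal M_n)\ge1-(p_n-s_n)\varepsilon_n.$$

(iii) *With probability at least $1-p_n\varepsilon_n$,*
$$|\widehat{\mathcal M}_{\gamma_n}|\le16(c_1'/c_1)^2\operatorname{var}(Y)\,\mathcal A_n^{-2}\lambda_{\max}(\Sigma).$$

Parts (i) and (ii) are Corollary 1 of [13]. Part (iii) is their Theorem 4, without the parametric model for $E(Y\mid\boldsymbol X)$ and the $L_1$ bound on its coefficients assumed there. For $\mathcal A_n$ of order $n^{-\alpha}$ with $0<\alpha<1/2$, all three probabilities tend to one when $\log(p_n)=o(n^{1-2\alpha})$.

Boundedness of $\mathcal A_n$ is not among the hypotheses of Theorem 3 in [13]. It is automatic for sure screening, since $|\operatorname{cov}(Y,X_j)|^2\le\operatorname{var}(Y)$. For (3.3) it is necessary.

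**Proposition 1.** *There is a model with $p_n=1$, satisfying Conditions A1–A5 of [13], in which (3.3) fails for infinitely many $n$ whenever $\mathcal A_n$ is unbounded, whatever the value of $c_2>0$. The same model refutes Corollary 1(ii) for unbounded $\mathcal A_n$.*

### 3.3. Comparison with earlier proofs

The proof in [13] truncates $Y$ at a level $K_n^*$ and checks the information, Lipschitz and quadratic growth conditions of Theorem 1 in [4]. That theorem in turn rests on symmetrization, contraction and concentration for the supremum of an empirical process.

The truncation also leaves a gap. In the notation of [13], the choice $K_n^*=\mathcal A_n^2n$ gives a Lipschitz constant $k_n$ of order $\mathcal A_n^2n$. The subsequent choice $1+t=\mathcal A_n\sqrt nV_n/(16k_n)$, with $V_n$ constant, then tends to zero, although the cited inequality requires $t>0$. For bounded $Y$ one can keep $K_n^*$ fixed. Under Condition A2 alone, optimizing over $K_n^*$ yields an exponent only of order $(\mathcal A_n^2n)^{1/3}$. Theorem 2 confirms that the exponent $\mathcal A_n^2n$ stated in [13] is nevertheless correct.

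The other general methods control a random function on a neighborhood of the target. For the argmin lemma of [7], this function is the criterion itself. For the usual Taylor argument and for Theorem 3.1 of [9], one bounds the score, bounds the empirical Hessian from below, and controls that Hessian throughout a neighborhood. Our proof evaluates the empirical score at two deterministic points and nowhere else. Second derivatives enter only through one scalar expectation, the one that also proves Theorem 1.

Several ingredients are borrowed. Besides the scalar sign argument of [8] and [5], profiling out the population intercept is used in the proof of Theorem 2 in [13]. Centering the covariate at a crossing point, so that a product has constant sign, is used by [12] to find the sign of a logistic slope. Lemma 2 is an elementary case of the method of upper and lower solutions, with the boundary sign pattern of [10]. The tail estimate is Chernoff's method ([2]), and the counting step in Corollary 1(iii) follows [4]. Our contribution is the reduction of the two-parameter problem to four signs, which we have not seen elsewhere.

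## Appendix: Proofs of Main Results

**Conditions.** These are the conditions of [13], with parts that we do not need weakened or omitted.

A1. $|X_j|\le M$ for all $j$.

A2. $Y$ is nondegenerate, and there are $m_0,m_1>0$ with $\mathrm P(|Y|>y)\le m_0\exp(-m_1y)$ for all large $y$.

A3. For each $y$ in the range of $Y$, the function $\mathrm q_2(y;\cdot)$ exists and is continuous and positive on $\mathbb R$.

A4. $F$ maps an open interval bijectively onto $\mathbb R$, with $F'>0$ and $F'''$ continuous.

A5. $|\alpha_j^{\rm CR}|\le B$ and $|\beta_j^{\rm CR}|\le B$ for all $j$.

**Notation.** Fix $j$, and write
$$X=X_j,\qquad f_0(x)=\alpha_j^{\rm CR}+\beta_j^{\rm CR}x,\qquad R=(1+3M)B.$$
Subtracting (2.1) at two values of $y$ shows that $w$ is continuously differentiable. Thus $\mathrm q_1$ and $\mathrm q_2$ are affine in $y$ with coefficients continuous in $\theta$, and for some constant $C$,
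$$|\mathrm q_1(y;\theta)|+|\mathrm q_2(y;\theta)|\le C(1+|y|)\qquad\text{for }|\theta|\le R.\tag{A.1}$$
This bound justifies continuity and differentiation under the expectations below.

By A3, $h(Y)=\min_{|\theta|\le R}\mathrm q_2(Y;\theta)$ is positive. We can therefore fix $\kappa_1>0$ with
$$\mathrm P\{h(Y)<2\kappa_1\}\le1/(8M^2).\tag{A.2}$$
Put $\kappa_2=4M^2C\,E(1+|Y|)$.

**Proof of Theorem 1.** We first rotate $f_0$ in such a way that the intercept score keeps mean zero.

**Lemma 1.** *For each $|t|\le B$ there are $x_t\in[-M,M]$ and $k_t\in[\kappa_1,\kappa_2]$ such that the line $f_t(x)=f_0(x)+t(x-x_t)$ satisfies*
$$E\{\mathrm q_1(Y;f_t(X))\}=0,\qquad E\{\mathrm q_1(Y;f_t(X))X\}=k_t\,t.\tag{A.3}$$

*Proof.* Every line $f_0(x)+t(x-z)$ with $|t|\le B$ and $|z|\le M$ is bounded by $R$ on $[-M,M]$. For $t=0$, the equations (A.3) are the stationarity conditions of (3.2).

For general $t$, consider the continuous function $z\mapsto E\{\mathrm q_1(Y;f_0(X)+t(X-z))\}$. Since $\mathrm q_1(y;\cdot)$ is increasing and $X-M\le0\le X+M$, this function is nonnegative at one end of $[-M,M]$ and nonpositive at the other. Let $x_t$ be a zero of it. This gives the first equation. Combining it with the two equations for $t=0$,
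$$\begin{aligned}E\{\mathrm q_1(Y;f_t(X))X\}&=E[\{\mathrm q_1(Y;f_t(X))-\mathrm q_1(Y;f_0(X))\}(X-x_t)]\\&=t\,E\{D\,(X-x_t)^2\},\end{aligned}$$
where $D=\int_0^1\mathrm q_2(Y;f_0(X)+st(X-x_t))\,ds$ lies between $h(Y)$ and $C(1+|Y|)$.

Let $k_t$ be the last expectation. We have $(X-x_t)^2\le4M^2$ and $E\{(X-x_t)^2\}=1+x_t^2\ge1$. Hence, by (A.2),
$$\kappa_2\ge k_t\ge2\kappa_1[1-4M^2\,\mathrm P\{h(Y)<2\kappa_1\}]\ge\kappa_1.\qquad\square$$

To prove Theorem 1, take $t=-\beta_j^{\rm CR}$. Then $f_t$ is a constant $\theta_0\in[-R,R]$. By (2.1) and $E(X)=0$, the second equation in (A.3) becomes
$$w(\theta_0)\operatorname{cov}(Y,X)=k_t\,\beta_j^{\rm CR}.$$
The function $w$ is nonnegative because $q$ is concave. At a zero of $w$ we would also have $w'=0$, and hence $\mathrm q_2=0$, contrary to A3. So $w>0$, and the theorem holds with
$$c_1=\kappa_2^{-1}\min_{|\theta|\le R}w(\theta),\qquad c_1'=\kappa_1^{-1}\max_{|\theta|\le R}w(\theta).\qquad\square$$

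**Proof of Theorem 2.** The reduction to four signs is deterministic.

**Lemma 2.** *Let $x_1,\dots,x_n\in[-M,M]$, and let $\rho_1,\dots,\rho_n$ be differentiable, strictly convex functions on $\mathbb R$. Let $g_-$ and $g_+$ be lines with $g_-(M)\le g_+(M)$ and $g_-(-M)\ge g_+(-M)$. Suppose that, for both $z=M$ and $z=-M$,*
$$\sum_{i=1}^n\rho_i'(g_-(x_i))(x_i-z)<0<\sum_{i=1}^n\rho_i'(g_+(x_i))(x_i-z).\tag{A.4}$$
*Then $L(g)=\sum_i\rho_i(g(x_i))$ has a unique minimizer among all lines $g$, and its slope lies strictly between the slopes of $g_-$ and $g_+$.*

*Proof.* Write a line as $g(x)=u(x+M)+v(x-M)$. Then $u=g(M)/(2M)$, $v=-g(-M)/(2M)$, and the slope is $u+v$. The coordinates of $g_\pm$ satisfy $u_-\le u_+$ and $v_-\le v_+$. We have
$$\partial_uL=\sum_i\rho_i'(g(x_i))(x_i+M),\qquad\partial_vL=\sum_i\rho_i'(g(x_i))(x_i-M).$$
By (A.4), both derivatives are negative at $(u_-,v_-)$ and positive at $(u_+,v_+)$.

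Each $\rho_i'$ is increasing and $x_i-M\le0\le x_i+M$. Therefore $\partial_uL$ is nonincreasing in $v$, and $\partial_vL$ is nonincreasing in $u$. It follows that, for every $(u,v)$ in the rectangle $[u_-,u_+]\times[v_-,v_+]$,
$$\partial_uL(u_-,v)<0<\partial_uL(u_+,v),\qquad\partial_vL(u,v_-)<0<\partial_vL(u,v_+).$$
So the rectangle is nondegenerate, and no boundary point minimizes $L$ over it. The minimum over the rectangle is attained at an interior point. By convexity this point is a global minimizer, and its slope lies in $(u_-+v_-,\,u_++v_+)$.

If all $x_i$ were equal, $L$ would be constant along a straight line from this minimizer to the boundary, which is impossible. Hence two of the $x_i$ differ, $L$ is strictly convex, and the minimizer is unique. $\square$

We now prove part (i). Condition A5 remains true when $B$ is increased, so we may assume $B\ge T$. For $0<t\le T$, take $g_\pm=f_{\pm t}$ from Lemma 1. These lines are deterministic and have slopes $\beta_j^{\rm CR}\pm t$. Since $|x_{\pm t}|\le M$, we have $f_{-t}\le f_0\le f_t$ at $M$, and the reverse inequalities at $-M$.

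Apply Lemma 2 to the points $X_{ij}$ and the functions $\rho_i(\theta)=Q\{Y_i,F^{-1}(\theta)\}$. It remains to show that each of the four inequalities in (A.4) fails with probability at most $\exp(-cnt^2)$.

Each of them has the form $\sum_iW_i>0$, where the $W_i$ are independent copies of
$$W=\sigma\,\mathrm q_1(Y;f_{\sigma t}(X))(X-z),\qquad\sigma\in\{-1,1\},\quad z\in\{-M,M\}.$$
By (A.3) and (A.1),
$$E(W)\ge\kappa_1t,\qquad|W|\le U:=2MC(1+|Y|).$$
Put $r_0=m_1/(4MC)$ and $K=r_0^{-2}E(e^{r_0U})$, which is finite by A2. For $0\le r\le r_0$, the exponential series gives $e^{-rW}\le1-rW+(r/r_0)^2e^{r_0U}$. Choose $r=\kappa_1t/(2K)$, which is at most $r_0$ because $\kappa_1t\le E(U)\le r_0K$. Markov's inequality then yields
$$\mathrm P\Big(\sum_{i=1}^nW_i\le0\Big)\le\{E(e^{-rW})\}^n\le(1-r\kappa_1t+Kr^2)^n\le\exp\Big(-\frac{\kappa_1^2nt^2}{4K}\Big).$$
This proves part (i), with $c=\kappa_1^2/(4K)$.

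Part (ii) requires only a change of constants. For each $a>0$ there is $c_2>0$ such that
$$\min(1,4e^{-ax})\le e^{-c_2x}+m_0e^{-m_1x}\qquad\text{for all }x\ge0.\tag{A.5}$$
Indeed, let $b=2\log(4)/a$ and $c_2=\min(a/2,\,m_0e^{-m_1b}/b)$. For $x\ge b$ we have $4e^{-ax}\le e^{-ax/2}\le e^{-c_2x}$. For $x<b$ the right side of (A.5) is at least $1-c_2b+m_0e^{-m_1b}\ge1$.

Use part (i) with $T=\sup_n\mathcal A_n$ and $t=\mathcal A_n$, apply (A.5) with $a=c$ and $x=\mathcal A_n^2n$, and sum over $j$. This gives (3.3). $\square$

**Remark 1.** The constants in Theorems 1 and 2 depend on the law of $Y$ only through $\kappa_1$ and an upper bound for $E(e^{m_1|Y|/2})$. Suppose that this law varies with $n$, that $Y$ takes values in a fixed set $\mathcal Y$ on which A3 holds, and that A2 holds uniformly in $n$. The exponential moment is then uniformly bounded, and a single $y_0$ satisfies $\mathrm P(|Y|>y_0)\le1/(8M^2)$ for all $n$. Thus (A.2) holds with
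$$2\kappa_1=\inf\{\mathrm q_2(y;\theta):y\in\mathcal Y,\ |y|\le y_0,\ |\theta|\le R\},$$
and the constants are free of $n$ provided this infimum is positive. Positivity of such an infimum is also used in the proof of Theorem 3 in [13]. It is automatic when $\mathcal Y$ is closed, as for binary, count or unrestricted real responses.

**Proof of Corollary 1.** Let $G_j$ be the event $|\widehat\beta_j^{\rm CR}-\beta_j^{\rm CR}|<\gamma_n/2$. Theorem 2(i) and (A.5), with $a=c/4$ and $x=n\gamma_n^2$, give $\mathrm P(G_j^c)\le\varepsilon_n$.

For part (i), Theorem 1 gives $|\beta_j^{\rm CR}|\ge2\gamma_n$ for $j\in\mathcal M_n$. Each such $j$ is selected on $G_j$, and a union bound finishes the proof.

For part (ii), once $n$ is large, Theorem 1 gives $|\beta_j^{\rm CR}|\le c_1'\mathcal B_n\le\gamma_n/2$ for all $j\notin\mathcal M_n$. No such $j$ is selected on $G_j$, and we again take a union bound. For the finitely many remaining $n$, decrease $c_2$ until $\varepsilon_n\ge1$. This is possible because the second term of $\varepsilon_n$ is positive.

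For part (iii), let $\boldsymbol d=\operatorname{cov}(\boldsymbol X,Y)$. The Cauchy–Schwarz inequality gives
$$\|\boldsymbol d\|_2^4=\{\operatorname{cov}(\boldsymbol d^T\boldsymbol X,Y)\}^2\le\lambda_{\max}(\Sigma)\|\boldsymbol d\|_2^2\operatorname{var}(Y).$$
Hence $\sum_j|\beta_j^{\rm CR}|^2\le(c_1')^2\lambda_{\max}(\Sigma)\operatorname{var}(Y)$ by Theorem 1. On $\bigcap_jG_j$, every selected index contributes at least $\gamma_n^2/4=c_1^2\mathcal A_n^2/16$ to this sum. $\square$

**Proof of Proposition 1.** Take the quadratic loss and the identity link. Let the single covariate be uniform on $[-\sqrt3,\sqrt3]$, and let $Y$ be an independent, uniformly distributed sign. The conditions hold, with $\alpha_1^{\rm CR}=\beta_1^{\rm CR}=0$ and $\mathcal M_n=\emptyset$.

Let $n\ge2$, $A\ge1$ and $\delta=1/(5A)$. Consider the event that $Y_i=(-1)^i$ and $\delta\le X_{i1}Y_i\le2\delta$ for all $i$. Its probability is $\{\delta/(4\sqrt3)\}^n\ge(35A)^{-n}$. On this event,
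$$\widehat\beta_1^{\rm CR}=\frac{\sum_{i<k}(X_{i1}-X_{k1})(Y_i-Y_k)}{n\sum_iX_{i1}^2-(\sum_iX_{i1})^2}\ge\frac{4\delta\lfloor n^2/4\rfloor}{4n^2\delta^2}\ge\frac1{5\delta}=A.$$

With $c'=\min(c_2,m_1)$, the right side of (3.3) at level $A$ is at most $\exp\{n(m_0-c'A^2)\}$. This is smaller than $(35A)^{-n}$ as soon as $c'A^2>m_0+\log(35A)$. If $\mathcal A_n$ is unbounded, that inequality holds for infinitely many $n$ with $A=\mathcal A_n$, which refutes (3.3). It also holds for infinitely many $n$ with $A=\gamma_n$, which refutes Corollary 1(ii) for such sequences. $\square$

## References

[1] Brègman, L. M. (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *U.S.S.R. Comput. Math. and Math. Phys.*, **7**, 200–217.

[2] Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, **23**, 493–507.

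[3] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B*, **70**, 849–911.

[4] Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Ann. Statist.*, **38**, 3567–3604.

[5] Ferger, D. (2023). Supremal inequalities for convex M-estimators with applications to complete and quick convergence. arXiv:2311.17623.

[6] Han, X. (2019). Nonparametric screening under conditional strictly convex loss for ultrahigh dimensional sparse data. arXiv:1912.01157.

[7] Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

[8] Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, **35**, 73–101.

[9] Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

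[10] Miranda, C. (1940). Un'osservazione su un teorema di Brouwer. *Boll. Un. Mat. Ital.* (2), **3**, 5–7.

[11] Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.*, **20**, 1514–1533.

[12] Owen, A. B. and Roediger, P. A. (2014). The sign of the logistic regression coefficient. arXiv:1402.0845.

[13] Zhang, C., Guo, X. and Chai, Y. (2016). Screening-based Bregman divergence estimation with NP-dimensionality. *Electron. J. Statist.*, **10**, 2039–2065.

[14] Zhang, C. M., Jiang, Y. and Shang, Z. (2009). New aspects of Bregman divergence in regression and classification with parametric and nonparametric estimation. *Canad. J. Statist.*, **37**, 119–139.
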